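# Iterative Compression by Linear Programming Needs Doubly Exponentially Many Examples to Learn Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative compression algorithm for positive halfspaces in $R^d$ saves $d$ examples, predicts with the hyperplane through them, and exchanges one saved example after each mistake. We determine the worst-case sample complexity of this algorithm when the exchange is made by lexicographic linear programming. For fixed confidence $\delta<9/10$ and every accuracy $\epsilon$ below an absolute constant, it is $2^{2^{\Theta(d)}}/\epsilon$. Solving the same linear program on the whole sample requires only $O(d/\epsilon)$ examples. For $\epsilon\le 2^{-2^d}$, no stopping rule avoids the lower bound. From a worst-case initial compression set, the lower bound also holds for every nonconstant smooth convex objective, with examples in general position. The upper bound holds for every compression scheme of LP type. As a consequence of the lower bound, the Random-Edge simplex algorithm can need $\Omega(\sqrt n)$ expected pivots on programs with $n$ variables and only $O(\log\log n)$ equations.

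**Keywords:** Sample compression, iterative compression, space-bounded learning, pac-learning, linear programming

## 1. Introduction

This paper asks what a learner loses by compressing after every example, instead of once at the end.

Floyd (1989) and Floyd and Warmuth (1995, Section 9.3) proposed to turn a sample compression scheme of size $d$ into a learner that never saves more than $d$ examples. The learner adds each new example to its compression set and immediately compresses again. For axis-parallel rectangles nothing is lost, because a discarded example is never needed again. For positive halfspaces, a discarded example can be misclassified later. Floyd showed that the algorithm for halfspaces can nevertheless be made *acyclic*, so that a rejected hypothesis never returns. Floyd and Warmuth list the use of such algorithms for pac-learning among their open questions.

There is usually a choice of which example to discard. The standard acyclic choice is to minimize a fixed objective subject to the $d+1$ examples at hand. We settle the sample complexity of the resulting algorithm.

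For the lexicographic objective, Theorem 2 shows that $2^{2^{\Omega(d)}}/\epsilon$ examples are necessary, even when $\epsilon$ is a small absolute constant. Theorem 3 extends this to smooth convex objectives and examples in general position, from a worst-case initial compression set. Theorem 4 shows that $2^{2^{O(d)}}/\epsilon$ examples suffice at fixed confidence for every scheme of LP type. Thus forgetting costs nothing in the dependence on $\epsilon$, and two exponentials in the dependence on $d$. The lower bound concerns these discard rules, not every learner that saves $d$ examples. Its constants are not optimized, and it applies only for very large $d$.

For comparison, solving the linear program on the whole sample needs $O(d/\epsilon)$ examples at fixed confidence (Clarkson, 1995; Bousquet, Hanneke, Moran, & Zhivotovskiy, 2020). The trial-and-error learner of Ameur, Fischer, Höffgen, and Meyer auf der Heide (1996) guesses a compression set and tests it, and $d$ appears as an exponent in its sample size. So, in the worst case, correcting every mistake is far slower than guessing.

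The closest earlier results concern the simplex method, since our algorithm performs Random-Edge pivots on the dual program. For $n$ variables and two equations, Gärtner, Solymosi, Tschirschnitz, Valtr, and Welzl (2001) proved a tight bound of $O(\log^2 n)$ pivots. For a fixed number $d$ of equations, Milatz (2018) proved a lower bound of $\Omega(\log^d n)$. Friedmann, Hansen, and Zwick (2011) proved a subexponential lower bound in growing dimension. A program with $n$ variables has at most $n^d$ bases, so no construction of polynomial or even exponential size can force doubly exponentially many pivots.

Our construction is a hierarchy of clocks. A clock is a distribution that keeps the learner making mistakes for a long time $T$. With a constant number of new dimensions we build a counter that restarts the clock $T^{\Omega(1)}$ times. Left alone, the counter would skip ahead, because examples meant for its later steps would accumulate in the compression set. We use the mistakes caused by the clock to expel those examples. Small clocks are run so often that they are bound to fail, so each level also contains a device that repairs failures.

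Section 2 defines the algorithm. Sections 3 to 5 construct the clocks, and Section 6 derives the lower bounds. Section 7 and the appendix prove the upper bound. Section 8 discusses the sources of our techniques and some open questions.

**Definition.** We write $B+x$ for $B\cup\{x\}$ and $\log$ for $\log_2$. Vectors are compared lexicographically. An inequality is *tight* at a point if it holds with equality, and *slack* if it holds strictly. All constants hidden by $O$ and $\Omega$ are absolute.

## 2. Iterative compression for halfspaces

Examples are drawn independently from a distribution $D$ and labeled by a target concept. The *error* of a hypothesis is the probability that it mislabels a new example. A sample size $m$ suffices for accuracy $\epsilon$ and confidence $\delta$ if, for every target and every $D$, the hypothesis after $m$ examples has error at most $\epsilon$ with probability at least $1-\delta$.

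**Definition.** For $y\in R^d$, the *positive halfspace* $c_y$ labels the point $(\alpha,b)\in R^{d-1}\times R$ positive if $b>y\cdot(1,\alpha)$. Let $\omega$ be a formal quantity larger than every real number. On a finite domain, any sufficiently large real number will do. We identify a negative example with the constraint $y\cdot(1,\alpha)\ge b$, and a positive example with the constraint $y\cdot(1,\alpha)\le b-1/\omega$.

For a set $B$ of constraints, $y(B)$ is the lexicographically least point satisfying $B$, if there is one. A *state* is a set $B$ of $d$ constraints for which $y(B)$ exists.

We use two standard facts from linear programming. All constraints of a state $B$ are tight at $y(B)$. If $y(B)$ violates $x$ and $B+x$ is feasible, then exactly one state $B'\subset B+x$ has $y(B')=y(B+x)$, and $y(B')>y(B)$.

**The Lexicographic Iterative Compression Algorithm.**

- Initially $B$ is the *artificial state*, which consists of the constraints $y_i\ge-\omega$.
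- When an example $x$ is drawn, discard it if $y(B)$ satisfies it. Otherwise replace $B$ by the state $B'$ above.
- The current hypothesis is $c_{y(B)}$.

## 3. Systems and clocks

It is convenient to build the hard distributions in continuous time.

**Definition.** A *system* in variables $y_1,\dots,y_n$ is a finite set of real linear inequalities, with positive *rates* of sum at most 2, such that:

1. for each $i$ it contains a designated *start constraint* $y_i\ge\text{constant}$;
2. some direction has positive inner product with the inward normal of every constraint.

By the second condition, all the constraints can be made slack simultaneously, whatever their constant terms. The start constraints form the *start state*. The *reset time* is the sum of the reciprocals of their rates.

A *run* begins in the start state unless we say otherwise. Each constraint arrives as an independent Poisson process with its rate. When $x$ arrives, the state $B$ is replaced by a state $B'\subseteq B+x$ with $y(B')=y(B+x)$. There is a choice only when $x$ is tight at $y(B)$. We allow any choice that does not depend on future arrivals, and our bounds hold for all such choices.

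The constraints of the current state are called *saved*. Saved constraints are always tight, and the current point never decreases. The *error rate* is the total rate of the violated constraints.

**Definition.** A *script* from a state is a sequence of constraints, possibly empty, each of which is violated when its turn comes. Its *weight* is the product of their rates. All our scripts have length bounded by an absolute constant.

For a script of weight $\pi$, the probability that the arrivals in the next unit of time are exactly that script is $\Omega(\pi)$. Repeated attempts give the following *script principle*. If a goal can be reached by a script of weight at least $\pi$ from every state of some kind, then the expected time spent in such states before reaching the goal is $O(1/\pi)$.

We fix $a=2^{26}$ and $Q=20a$. An integer $M_0\ge2$, depending only on $Q$, is chosen in Section 5.2. Last, $N_0$ is a sufficiently large absolute integer, and $\epsilon_1=N_0^{-7a}$. The parameter $N$ is always at least $N_0$.

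**Definition.** A *signal* of a system is a linear map $\sigma:R^n\to R^{2Q}$. A state is *$\pi$-live* if there are two consecutive scripts from it, of combined weight at least $\pi$, and an index $k$ with the following property. The values of $\sigma_k$ after the first script and after the second both lie in $[-M_0,M_0]$, and they differ by at least 2.

A system with a signal is an *$(N,\beta)$-clock* if:

- (C1) its reset time is at most $N^{3a}$;
- (C2) with probability at least $1-N^{-3}$, a run is $N^{-7a}$-live for all but $2N^{5a}$ units of time in $[0,N^{8a}]$;
- (C3) for each $t\in[N^{6a},N^{8a}]$, the error rate at time $t$ is at least $\epsilon_1$ with probability at least $1-\beta$.

**Example: the chain.** Let $n=2N_0^a$. Give each start constraint $y_i\ge0$ rate $1/(2n)$. Give each of the constraints $y_1\ge1$ and $y_i\ge2y_{i-1}-1$ rate $\epsilon_1$. A run visits the points $(1,\dots,1,0,\dots,0)$ in order, and exactly one constraint is violated at each point but the last.

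Let $\sigma_1=2(y_1-y_2+y_3-\cdots)$, and let the other coordinates of $\sigma$ be zero. Then $\sigma_1$ alternates between 0 and 2, so every state visited but the last is $\epsilon_1$-live. The number of steps by time $N_0^{8a}$ is dominated by a Poisson variable of mean $n/2$. Hence the chain is an $(N_0,N_0^{-3})$-clock of total rate at most 1. For this clock, (C3) holds for all $t\le N_0^{8a}$. □

## 4. Controllers

A controller is a device of constant dimension that is placed on top of a system and can restart it. We need two controllers, which differ only in their parameters.

### 4.1. The construction

**Definition.** A controller has a set $Z$ of *tokens*, a *capacity* $q$, subsets $A_0=\emptyset,A_1,\dots,A_L$ of $Z$, integers $k_0,\dots,k_L$ called *keys*, a *token rate*, and a *fast rate*.

- The *counter* has $L=\lfloor N\rfloor$, $Z=\{1,\dots,L\}$, $q=3$, $A_i=\{i-1,i\}\cap Z$, and $k_i=i+1$. Its token rate is $N^{1/4-8a}$ and its fast rate is $N^{-2}$.
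- A *watchdog* has $L=1$, $Z=A_1=\{1,\dots,Q\}$, $q=Q$, and $k_0=k_1=Q+1$. Its token rate, chosen later, is at most $N^{-7a}$. Its fast rate is $1/\ln N$.

For $G\subseteq Z$, let $\varphi(G)$ be the largest $i$ with $A_i\subseteq G$. In both controllers $k_{\varphi(G)}\notin G$.

For each $G$ with $|G|\le q$, and $i=\varphi(G)$, fix a polynomial $z_G$ of degree at most $2q+2$ such that

$$z_G=0\text{ on }A_i,\quad z_G=\tfrac1{2q}\text{ on }G-A_i,\quad z_G(k_i)=-(L+1),\quad z_G\le-(L+1)\text{ on }Z-G.$$

To obtain it, interpolate on $G+k_i$ and subtract a large multiple of $\prod_{j\in G+k_i}(\zeta-j)^2$.

Let $M_1$ exceed the absolute values of all coefficients of these polynomials. Choose $M_2\ge1$ so that every polynomial of degree at most $2q+2$ whose coefficients are at least $-M_1$ is at least $-M_2$ on $Z$. For $\gamma$ in the grid $\{-M_0,\dots,M_0\}^{2Q}$, put

$$\psi_\gamma(\sigma)=2\gamma\cdot\sigma-|\gamma|^2=|\sigma|^2-|\sigma-\gamma|^2 .$$

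**Definition.** Let $P$ be a system with variables $y\in R^n$ and signal $\sigma$. The controller *placed on* $P$ has the variables

$$s,\ u,\ w,\ y,\ h,\ z$$

in this lexicographic order. Here $s,u,w,h$ are scalars, and $z$ is a polynomial given by its $2q+3$ coefficients. There are three groups of constraints.

The *control constraints* are:

- the start constraints $s\ge-1$, $u\ge-1$, $h\ge-1$, and a lower bound $-M_1$ on each coefficient of $z$;
- for each $j\in Z$, the *token* $z(j)\ge0$;
- for each $0\le i\le L$, three *certificates of index $i$*,
$$s\ \ge\ i+\sum_{j\in A_i}z(j)+\kappa\lambda,\qquad\lambda\in\{\lambda_1,\ \lambda_2,\ -\lambda_1-\lambda_2\},$$
where $\lambda_1=u-(i\bmod2)$ and $\lambda_2=z(k_i)+L+1$;
- for each $j\in Z$ and each grid point $\gamma$, the *eraser* $(j,\gamma)$,
$$h\ \ge\ -z(j)+4M_2\,\psi_\gamma(\sigma(y)).$$

The *switch constraints* are the start constraint $w\ge0$, the *even release* $w\ge1-2u$, and the *odd release* $w\ge2u-1$.

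The *inner constraints* are the start constraints of $P$, together with $\ell(y)+M(1-w)\ge0$ for every other constraint $\ell(y)\ge0$ of $P$. Here $M$ is so large that, for $w=0$, the latter are all slack at the starting point of $P$.

Inner constraints keep their rates, tokens have the token rate, and releases have rate $N^{-4a}$. All other constraints are called *fast* and have the fast rate.

It remains to choose $\kappa$. Call $(s,u,z)=(\varphi(G),\ \varphi(G)\bmod2,\ z_G)$ the *witness* for $G$. At the witness, the certificates of index $\varphi(G)$ are tight. For any other index $i$, the quantity $i+\sum_{j\in A_i}z_G(j)$ is at most $\varphi(G)-1/2$ if $A_i\subseteq G$, and at most $-1/2$ otherwise. We choose $\kappa>0$ so small that all these other certificates are slack, for every witness.

The second condition on a system is preserved. Take a direction in which $u$ and all coefficients of $z$ equal 1. Then take $s$ and $w$ large, then $y$ a large multiple of the direction for $P$, and finally $h$ large. In the same way, any values of $s,u,z$ can be extended to a point at which all switch constraints, inner constraints, and constraints on $h$ are slack.

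A controller adds $O(1)$ variables, $O(N)$ constraints, $O(N^2)$ reset time, and $O(1/\ln N)$ total rate. We check in Section 5.3 that the total rate stays below 2.

### 4.2. Basic properties

The lemmas of this section remain valid when artificial constraints are saved, each being counted in the group of its variable. They have the same normals as the start constraints, and are slack at every comparison point that we construct.

**LEMMA 1** *Every state contains $2q+6$ control constraints, one switch constraint, and $n$ inner constraints. An arrival changes the saved constraints of its own group only. The saved control constraints determine $s$ and $u$. The point $y$ is the least solution of the saved inner constraints for the current $w$. In particular, while $w=1$ the inner constraints perform a run of $P$.*

**Proof:** Consider a set of constraints that has a least solution. By the extension property, $(s,u)$ is the least pair allowed by the control constraints that do not involve $h$. The inner constraints are feasible for every $w$, so $w$ is the least value allowed by the switch constraints. Since $h$ can be made large, $y$ is the least solution of the inner constraints. Finally, $(s,u,h,z)$ is the least solution of the control constraints with $\sigma$ held fixed.

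Each group therefore has at least as many constraints as variables. In a state the totals agree, so equality holds in each group. Since $B'\subseteq B+x$, only the group of $x$ can change. ■

**LEMMA 2** *For every set $F$ of control constraints and every state, there is a script of fewer than $2^{2q+6+|F|}$ members of $F$ after which all of $F$ is satisfied.*

**Proof:** Present violated members of $F$ for as long as there are any. The point increases, so no state repeats. By Lemma 1 the states differ only in their control constraints, which come from $F$ and the $2q+6$ that were saved originally. ■

We call this *enforcing* $F$. For the counter we only enforce sets with $|F|\le12$, and each operation below uses at most $2^{24}$ fast constraints. A watchdog has only $O(1)$ control constraints. Thus the fast constraints used in one operation have combined weight at least $\chi$, where

$$\chi=N^{-a/2}\ \text{ for the counter},\qquad\chi=N^{-1/100}\ \text{ for a watchdog}.$$

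From now on $G$ denotes the set of saved tokens. A state with $|G|\le q$ is *settled at $i$* if $s=\varphi(G)=i$.

**LEMMA 3** *Suppose $|G|\le q$.*

*(a) We have $s\le\varphi(G)$.*

*(b) If the state is settled at $i$, then every point with $s=i$ that satisfies the saved constraints has $u=i\bmod2$ and $z(k_i)<0$.*

*(c) Some script of fast constraints, of weight at least $\chi$, leads to a settled state.*

**Proof:** The extended witness for $G$ satisfies all saved constraints, which proves (a).

In (b), the witness minimizes $s$ subject to the saved constraints. So the linear form $s$ is a nonnegative combination of the normals of the saved constraints that are tight at the witness. These can only be tokens in $A_i$ and certificates of index $i$. The forms $s$, $u$, and $z(j)$ for $j\in A_i+k_i$ are linearly independent. Comparing the coefficients of $s$, $u$, and $z(k_i)$ shows that each of the three certificates has weight $1/3$. All three are therefore tight at every minimizer, and so $\lambda_1=\lambda_2=0$ there.

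For (c), enforce the certificates of all indices $i$ with $A_i\subseteq G$. For the counter there are at most four such indices. The set $G$ can only shrink. For the final $G$, the average of the certificates of index $\varphi(G)$ gives $s\ge\varphi(G)$. ■

Since $s$ never decreases, a state settled at $i$ stays settled at $i$, with the same $u$, until a token raises $\varphi(G)$ or makes $|G|>q$. By (b), if the key $k_i$ is a token, then its arrival makes $s>i$ at once.

### 4.3. Erasing and restarting

The next lemma is the central step. It turns a change of the signal into the loss of an unwanted token.

**LEMMA 4** *Suppose that the state is settled at $i$, that $w=1$, and that the inner state is $\pi$-live. For each $g\in G-A_i$, there is a script of weight at least $\pi\chi$ that contains none of this controller's tokens and after which $g$ is not saved.*

**Proof:** We present only inner constraints and fast control constraints. Hence $s,u,w$ do not change, and the control constraints do not affect $y$.

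Play the first inner script. Let $\sigma$ be the resulting signal, and let $\gamma^\circ$ be a nearest grid point. Enforce the eraser $(g,\gamma^\circ)$ together with the lower bounds on the coefficients of $z$. If $g$ is no longer saved, we are done.

Otherwise $z(g)=0$, so $h\ge4M_2\psi_{\gamma^\circ}(\sigma)$. Every saved eraser $(j,\gamma)$ is tight and has $z(j)\ge-M_2$. It follows that

$$|\sigma-\gamma|^2\le|\sigma-\gamma^\circ|^2+1/4 .$$

The point $\gamma^\circ$ is nearest in every coordinate separately. For the index $k$ in the definition of a live state, we conclude that $(\sigma_k-\gamma_k)^2\le1/2$, and so $|\sigma_k-\gamma_k|\le3/4$.

Now play the second inner script, which leaves the saved control constraints unchanged. Let $\sigma'$ be the new signal, and let $\gamma'$ be a nearest grid point. Every saved eraser $(j,\gamma)$ has $|\sigma'_k-\gamma_k|\ge5/4$, and hence

$$\psi_\gamma(\sigma')\le\psi_{\gamma'}(\sigma')-1 .\tag{1}$$

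Present the eraser $(g,\gamma')$ if it is violated. The resulting point is the least one that satisfies this eraser and the constraints saved before it.

Compare it with the point that has the same $s,u,w,y$, the polynomial $z_G$ for the original $G$, and

$$h^*=4M_2\psi_{\gamma'}(\sigma')-\tfrac1{2q}.$$

This point satisfies the new eraser. It satisfies the old erasers by (1). It satisfies $h\ge-1$ because $\psi_{\gamma'}(\sigma')\ge\psi_0(\sigma')=0$. It also satisfies all the other saved constraints.

Therefore $h\le h^*$, and the new eraser gives $z(g)\ge1/(2q)$. The token $g$ is slack, so it is not saved. ■

**LEMMA 5** *Let $P$ have reset time at most $2N^{3a}$. Suppose that $|G|\le q$, that $i=\varphi(G)$, and that either $s>i-1$ or $G=\emptyset$. Suppose also that the release with the parity of $i$ is not saved. With probability $1-O(N^{-a})$, within time $N^{5a}$ and before any token arrives, the system becomes settled at $i$ with $w=1$ and with $P$ in its start state.*

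We call this process a *restart*.

**Proof:** Until a token arrives, $\varphi(G)$ stays equal to $i$, by Lemma 3(a). We wait for the following events in turn, supposing that no token or release arrives meanwhile.

1. The state becomes settled. This takes expected time $O(1/\chi)$. Now $u=i\bmod2$, so the saved switch constraint gives $w\le0$.
2. The constraint $w\ge0$ arrives. Now $w=0$.
3. The start constraints of $P$ arrive in the order of their variables.

While $w=0$, the starting point $y^0$ of $P$ satisfies all inner constraints. So $y\le y^0$, and $y$ does not decrease. By induction, once the $j$th constraint of step 3 has arrived, the first $j$ coordinates of $y$ agree with $y^0$ and continue to do so. At the end $y=y^0$. Only the start constraints are tight there, so $P$ is in its start state. It remains there until the release with the parity of $i$ arrives and sets $w=1$.

The three steps take expected time $O(N^{3a})$, so a release interrupts them with probability $O(N^{-a})$. The whole process takes expected time $O(N^{4a})$, and the tokens have total rate $O(N^{-7a})$. This bounds the probability that a token arrives. Markov's inequality bounds the duration. ■

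Lemma 5 applies at time zero, both from the start state and from the artificial state.

## 5. Building longer clocks

Let $P$ be an $(N,\beta)$-clock, and put $T=N^{8a+1/2}$. We place a counter on $P$, which makes it last longer and fail more often. We then add two watchdogs, which restore its reliability. Everything in this section holds for runs from the start state and from the artificial state.

### 5.1. The counter

Let $P_1$ be the counter placed on $P$, with the signal of $P$.

**LEMMA 6** *With probability $1-O(N^{-2})$, the system $P_1$ is $N^{-7a}$-live for all but $N^{6a}$ units of time in $[0,T]$. For each $t\in[2N^{6a},T]$, its error rate at time $t$ is at least $\epsilon_1$ with probability at least $1-\beta-O(N^{-2})$.*

**Proof:** *Round $i$* begins when a restart ends at level $i$, and it ends when the key $i+1$ arrives. We stop the analysis at time $T$, or at the first of the following accidents.

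1. A restart fails.
2. A round lasts longer than $N^{8a}$, or $L$ rounds have ended.
3. In some round, $P$ is not $N^{-7a}$-live for more than $2N^{5a}$ units of time.
4. A token arrives in round $i$ while $G\ne A_i$.

Before an accident, $G$ consists in round $i$ of $A_i$ and at most one other token. A token other than the key does not raise $\varphi$. So throughout the round the state is settled, $w=1$, and $P$ performs a fresh run. When the key arrives, Lemma 3 gives $s>i$ and $\varphi(G)=i+1$. The saved release has the old parity, so Lemma 5 applies.

There are at most $N$ rounds. Thus accident 1 has probability $O(N^{1-a})$, and accident 3 has probability at most $N^{-2}$ by (C2). A given round is too long with probability $\exp(-N^{1/4})$. The number of rounds ended by time $T$ is dominated by a Poisson variable of mean $N^{3/4}$. So accident 2 has probability $O(N^{-2})$.

For accident 4 we bound the time spent in rounds with an extra token. Each such period is caused by the arrival of a token, and at most $N^{7/4}$ tokens are expected by time $T$. By Lemma 4 and the script principle, the expected part of one period during which $P$ is live is $O(N^{7a+a/2})$. The total time in rounds during which $P$ is not live is at most $2N^{5a+1}$. The tokens have total rate at most $N^{5/4-8a}$, so accident 4 has probability $O(N^{3-a/2})$.

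If there is no accident, then $P_1$ is not live for at most $3N^{5a+1}\le N^{6a}$ units of time. This proves the first assertion.

For the second assertion, fix $t$. With probability $1-O(N^{-2})$, there is no accident and no token arrives in $[t-2N^{6a},t]$. Then $t$ lies in a round whose age is between $N^{6a}$ and $N^{8a}$.

Condition on all arrivals other than the inner ones, and on the history up to the beginning of round $i$. This determines whether that round begins in $[t-N^{8a},t-N^{6a}]$ and receives no key by time $t$. These events are disjoint for different $i$. Given any one of them, (C3) shows that the fresh run of $P$ has error rate below $\epsilon_1$ at time $t$ with probability at most $\beta$. ■

### 5.2. The watchdog

A watchdog supplies a new signal for as long as it is missing a token, whatever happens beneath it. For a watchdog, the constant $M_2$ depends only on $Q$. We set $M_0=\lceil2QM_2\rceil$.

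**LEMMA 7** *Place a watchdog with token rate $R$ on any system, and let the new signal have $2Qz(1),\dots,2Qz(Q)$ among its coordinates. Every state with $G\ne Z$ is $RN^{-1/50}$-live and has error rate at least $R$.*

**Proof:** If $G\neq Z$, then $s\le0$. The average of the certificates of index 1 is $s\ge1+\sum_jz(j)$. So a token or a certificate is violated, and the error rate is at least $R$.

For the first script, enforce all fast control constraints, and call the resulting point $X$. We still have $s\le0$, so some $j$ has $-M_2\le z(j)\le-1/Q$. For the second script, present token $j$ and enforce all fast control constraints again.

The final point is greater than $X$. If token $j$ were not saved at the end, then $X$ would satisfy every saved constraint, which is impossible. So $z(j)=0$ at the end. The two scripts have combined weight at least $R\chi^2$. ■

**LEMMA 8** *Let $P'$ have reset time at most $2N^{3a}$, and let $\pi\le N^{-7a}$. Suppose that, with probability at least $1-p$, the system $P'$ is $\pi$-live for all but $N^{6a}$ units of time in $[0,T]$. Place on $P'$ a watchdog with token rate $R=\pi N^{-1/8}$. With probability at least $1-p-O(N^{-a})$, the initial restart succeeds and $G\ne Z$ throughout $[0,T]$.*

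**Proof:** After the initial restart, and until $G=Z$, the state is settled at 0 and $P'$ runs undisturbed. Except with probability $p+O(RN^{6a})=p+O(N^{-a})$, every token in this period arrives while $P'$ is live.

Consider the arrival of a token that leaves $G\ne Z$. Apply Lemma 4 and the script principle at most $Q$ times. The expected live time until $G$ is empty or another token arrives is $O(1/(\pi\chi))$. So the next token arrives at a live time, before $G$ has been emptied, with conditional probability

$$O\!\left(R/(\pi\chi)\right)\le N^{-1/9}.$$

To reach $G=Z$, this must happen $Q-1$ times in a row. At most $N^{a+1}$ tokens are expected by time $T$. The probability of such a sequence is therefore at most $N^{a+1-(Q-1)/9}\le N^{-a}$. ■

### 5.3. A second chance

**THEOREM 1** *Let $P$ be an $(N,\beta)$-clock of total rate at most $3/2$, and let $N'=N^{1+1/(16a)}$. Placing a counter and two watchdogs on $P$ gives an $(N',\ \beta+O(N^{-2}))$-clock. Conditions (C2) and (C3) for the new clock also hold from the artificial state.*

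**Proof:** Note that $N'^{8a}=T$. All three controllers together add $O(N^2)$ to the reset time. This gives (C1) and the bounds on the reset time that Lemmas 5 and 8 require.

Let $P_2$ be a watchdog placed on $P_1$ as in Lemma 8, with $\pi=N^{-7a}$. Its signal consists of the $Q$ coordinates of Lemma 7, followed by zeros. By Lemmas 6, 7, and 8, it is $N^{-7a-1/6}$-live throughout $[0,T]$, except with probability $p=O(N^{-2})$.

Let $P_3$ be a watchdog placed on $P_2$, with $\pi=N^{-7a-1/6}$. Its signal consists of the first $Q$ coordinates of the signal of $P_2$, followed by the $Q$ coordinates of the new watchdog. Below, $G,s,u,w$ refer to this last watchdog.

Both initial restarts succeed, and neither watchdog collects all its tokens, with probability $1-O(N^{-2})$. In that case $P_1$ runs undisturbed after a delay of at most $2N^{5a}$. Since $N'^{6a}\ge3N^{6a}$, condition (C3) follows from Lemma 6.

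For (C2), say that the watchdog *fires* when $s$ first exceeds 0. Firing requires $G=Z$. By Lemma 8, it happens by time $T$ with probability $O(N^{-2})$. By Lemma 7, every state with $G\ne Z$ is $N^{-7a-1/3}$-live, and hence $N'^{-7a}$-live.

Before firing there may be periods with $G=Z$. Each begins with the arrival of a token. Each has expected length $O(1/\chi)$, since the script of Lemma 3(c) ends it. Their expected total length in $[0,T]$ is therefore at most $N^{a+1}$. So, with probability $1-O(N^{-a})$, the initial restart succeeds, these periods have total length at most $N^{5a}$, and no release arrives during them.

At all other times between the initial restart and firing, we have $u=0$ and $w\ge0$, so the odd release is slack. Thus the odd release is not saved at the moment of firing, and Lemma 5 applies. After this restart the state is settled at 1 forever, and $P_2$ performs a fresh run. With conditional probability at least $1-p$, that run keeps $P_3$ live until time $T$.

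Hence $P_3$ is live for all but $2N^{5a}$ units of time, except with probability

$$O(N^{-a})+O(N^{-2})\,p=O(N^{-4})\le N'^{-3}.\qquad■$$

Start with the chain and apply Theorem 1 repeatedly. The $k$th clock has parameter

$$N_k=N_0^{(1+1/(16a))^k}$$

and $O(k+1)$ variables. The sums $\sum_k1/\ln N_k$ and $\sum_kN_k^{-2}$ tend to zero as $N_0$ grows. So, for large $N_0$, every one of these clocks has total rate at most $3/2$ and $\beta\le1/100$.

## 6. Lower bounds on the sample complexity

### 6.1. The lexicographic algorithm

**THEOREM 2** *There are absolute constants $c,\epsilon_0>0$ and $d_0$ such that the following holds for the Lexicographic Iterative Compression Algorithm on positive halfspaces in $R^d$, for all $d\ge d_0$.*

*(a) Let $\epsilon\le\epsilon_0$ and $m\le2^{2^{cd}}/\epsilon$. For some target and some finitely supported distribution, the hypothesis after $m$ examples has error greater than $\epsilon$ with probability at least $9/10$.*

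*(b) Let $\epsilon\le2^{-2^d}$. For some target and some finitely supported distribution, with probability at least $9/10$, every hypothesis held during the first $2^{2^{cd}}/\epsilon$ examples has error greater than $\epsilon$.*

**Proof:** We first turn a system with fewer than $d$ variables into a distribution on examples. Introduce a new first variable $y_0$, and replace each constraint $\ell(y)\ge0$ by $y_0+\ell(y)\ge0$. Add the constraint $y_0\ge0$ with rate 200. Any unused coordinates come last and have coefficient zero. Every constraint is now a negative example.

The constraint $y_0\ge0$ arrives first with probability greater than $99/100$. From then on $y_0=0$, because the system is feasible. This constraint stays saved, because the others do not bound $y_0$ from below. The remaining coordinates therefore perform a run of the system from the artificial state.

Choose a target with $y_0=1$ that satisfies all the constraints. For $\theta\le1/20200$, give each constraint probability $\theta$ times its rate. Put the remaining probability on the positive example $(0,2)$, which is never violated. The error of a hypothesis is then $\theta$ times the error rate.

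A binomial variable with success probability $p$ is within total variation distance $p$ of the Poisson variable with the same mean (Barbour & Hall, 1984). So, except with probability $1/100$, the first $m$ examples can be coupled with the run up to time $t=m\theta$.

Let $k$ be the largest index for which the $k$th clock has fewer than $d$ variables. For a suitable $c$ and all large $d$, we have $N_{k-1}\ge2^{2^{cd}}$.

For (a), take $\theta=2\epsilon/\epsilon_1$. Then $t\le N_k^{8a}$. The intervals $[N_j^{6a},N_j^{8a}]$ for $1\le j\le k$ cover $[N_1^{6a},N_k^{8a}]$. If $t$ lies in the $j$th interval, use the $j$th clock and (C3). If $t<N_1^{6a}$, use instead the single constraint $y_0\ge0$ with rate $\epsilon_1$. It is violated until it arrives, and it arrives by time $t$ with probability less than $1/100$.

For (b), use the system $P_2$ from the proof of Theorem 1, with $N=N_{k-1}$. By Lemmas 7 and 8, with probability $1-O(N^{-2})$ its error rate is at least $R=N^{-7a-1/8}$ throughout $[0,T]$. Take $\theta=2\epsilon/R$, which is small enough when $d$ is large. Then $m\le N/\epsilon$ gives $t\le2N/R\le T$. ■

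### 6.2. Other objectives and general position

Floyd and Warmuth restrict the domain to general position, so that the class is maximum. Their hypothesis is then the hyperplane through the saved examples, with the saved examples keeping their own labels. We show that neither degeneracy nor the lexicographic order causes the lower bound.

**THEOREM 3** *Let $f$ be a nonconstant, continuously differentiable convex function on $R^d$. After each mistake, let the learner keep the $d$ examples whose constraints, taken as weak inequalities, determine the minimum of $f$ subject to all $d+1$. Then both parts of Theorem 2 hold for this learner, with examples in general position, when it starts from a suitable compression set consistent with the target.*

**Proof:** Use the systems above from their start states, without the variable $y_0$, and use the chain for small $t$. Pad each system to dimension $d$ with variables that have only start constraints.

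Let $v=(1,\eta,\dots,\eta^{d-1})$ with $\eta>0$ small. The states are exactly the independent sets of $d$ constraints whose normals generate a cone containing $v$, and $v$ is interior to each such cone. For a state $B$ and $x\notin B$, the nonnegative representations of $v$ by the normals of $B+x$ form a segment. Its endpoints are $B$ and one other state $B'$.

These facts survive a small perturbation of the constraints and of $v$. So do all strict inequalities at the vertices of states. If $x$ is violated after the perturbation, then it was violated or tight before, and the perturbed algorithm moves to $B'$. Every perturbed run is thus a run of the original system, and its error rate is at least as large.

Now map the system affinely into a small neighborhood of a point where $\nabla f\ne0$. We can do this so that, at every vertex, the gradient corresponds to a positive multiple of a vector close to $v$. By the optimality conditions for convex programs, minimizing $f$ gives the same pivots.

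A generic perturbation puts the constraints in general position and makes each of them a positive or a negative example. Choose a strictly feasible target. Put the unused probability on an example that is slack at the target and at all vertices, and conclude as in Theorem 2. ■

### 6.3. The simplex method

The Random-Edge rule chooses the entering variable uniformly among those that improve the objective.

**COROLLARY 1** *For infinitely many $n$, there is a nondegenerate linear program with $n$ nonnegative variables and $O(\log\log n)$ equations on which Random-Edge, from a suitable vertex, makes $\Omega(\sqrt n)$ expected pivots.*

**Proof:** Take the $k$th clock, and put $N=N_k$ and $T_0=N^{8a}$. The clock has at most $N^{2a}$ constraints. Replace each constraint of rate $r$ by $\lceil rT_0^2\rceil$ copies of rate $T_0^{-2}$, so that $n=\Theta(T_0^2)$. The rounding causes an extra arrival before time $T_0$ with probability at most $N^{2a}/T_0$. Perturb the constant terms generically, as in Theorem 3. Integrating (C3) shows that the expected number of pivots is $\Omega(T_0)$.

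Write the constraints as $\nu_x\cdot y\ge b_x$, and consider the program

$$\text{maximize }\sum_xb_x\lambda_x\quad\text{subject to}\quad\sum_x\lambda_x\nu_x=v,\quad\lambda\ge0 .$$

Its vertices are the states, and its improving variables are the violated constraints. All rates are equal, so the pivots are those of Random-Edge. The number of equations is $O(k+1)=O(\log\log n)$. ■

In particular, Random-Edge satisfies no bound of the form $(\log n)^{\mathrm{poly}(d)}$ that is uniform in the number $d$ of equations.

## 7. A matching upper bound

**Definition.** Following Matoušek, Sharir, and Welzl (1996), a scheme of *LP type* assigns to each finite set $G$ of examples of the target a value $\mathrm{val}(G)$, in a totally ordered set with least element $-\infty$. An example $x$ *violates* $G$ if $\mathrm{val}(G+x)>\mathrm{val}(G)$. We require, for $F\subseteq G$:

- $\mathrm{val}(F)\le\mathrm{val}(G)$;
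- if $\mathrm{val}(F)=\mathrm{val}(G)>-\infty$, then every violator of $G$ violates $F$.

In this section a *state* is a set of at most $d$ examples with value above $-\infty$. The scheme has *size $d$* if, for every state $B$ and every $x$, the set $B+x$ contains a state of value $\mathrm{val}(B+x)$. The hypothesis of a state may err only on its violators. The iterative algorithm moves to such a state whenever a violator is drawn. We assume that all events below are measurable.

The algorithm of Section 2 is the case $\mathrm{val}(G)=y(G)$, with value $-\infty$ when $y(G)$ does not exist. The artificial constraints count as examples of probability zero.

Let $B_t$ be the state after $t$ examples, and let $e(B)$ be the probability of the set of violators of $B$. Adding examples one at a time shows that

$$\text{if no member of }G\text{ violates the state }B,\text{ then }\mathrm{val}(B\cup G)=\mathrm{val}(B).\tag{2}$$

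In particular, every state of larger value than $B$ contains a violator of $B$.

For $S\subseteq B_0$, let $\tau(S,\epsilon)$ be the first $t$ at which $S\not\subseteq B_t$ or $e(B_t)\le\epsilon$. Put $K_k=2^{32\cdot16^k}$.

**LEMMA 9** *If $|S|\ge d-k$ and $n$ is a power of two, then $E\,\tau(S,1/n)\le K_kn/2$. Consequently $E\,\tau(S,\epsilon)\le K_k/\epsilon$ for all $0<\epsilon\le1$.*

**Proof:** See the appendix. ■

**THEOREM 4** *Consider a scheme of LP type and size $d$, with any distribution and any initial state. The expected number of examples until the error is first at most $\epsilon$ is at most $K_d/\epsilon$. For every $m\ge8K_d^4/(\epsilon\delta^2)$, the hypothesis after $m$ examples has error at most $\epsilon$ with probability at least $1-\delta$.*

**Proof:** The first assertion is Lemma 9 with $S=\emptyset$.

For the second, let $h=\lceil1/\epsilon\rceil$. Consider the event that a set $S\subseteq B_0$ stays saved through time $m+h$ and that $B_{m+h}\ne B_m$. Let $p_k(m)$ be the supremum of its probability over all initial states and all $S$ with $|S|\ge d-k$. We claim that

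$$p_k(m)\le K_k^2\sqrt{h/(m+h)}.\tag{3}$$

Clearly $p_0=0$, and (3) is trivial for $m<\max(2,h)$. Otherwise put $u=\lfloor m/2\rfloor\ge(m+h)/6$.

If $S$ is saved through time $u$, let $\mu=\min_{t\le u}e(B_t)$, and let $V$ be the set of violators of a state that attains the minimum. Otherwise let $\mu=0$. Repeated use of Lemma 9 and Markov's inequality gives $\Pr(\mu>x)\le2^{1-ux/(3K_k)}$. Hence

$$E\mu\le9K_k/u\le54K_k/(m+h).$$

On our event, (2) shows that $B_{m+h}$ contains some $x\in V$, and $x\notin S$. There are three possibilities.

- A member of $V$ is drawn after time $m$.
- The last member of $V$ is drawn at a time $t\in(u,m]$, and $S+x$ is saved from time $t$ on.
- No member of $V$ is drawn after time $u$, and $S+x$ is saved from time $u$ on.

In the last two cases there are at most $k$ candidates for $x$ at the time in question. Therefore

$$p_k(m)\le E\mu\,\Big(h+k\sum_{j<m}p_{k-1}(j)\Big)+k\,p_{k-1}(m-u).$$

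By induction the sum is at most $2K_{k-1}^2\sqrt{h(m+h)}$. Since $K_k=K_{k-1}^{16}$, inequality (3) follows.

If $e(B_m)>\epsilon$, then the state changes within $h$ steps with probability at least $1/2$. So

$$\Pr(e(B_m)>\epsilon)\le2p_d(m)\le2K_d^2\sqrt{2/(\epsilon m)}\le\delta .\qquad■$$

**COROLLARY 2** *For fixed $0<\delta<9/10$, all $d\ge d_0$, and all $\epsilon\le\epsilon_0$, the sample complexity of the Lexicographic Iterative Compression Algorithm for positive halfspaces in $R^d$ is $2^{2^{\Theta(d)}}/\epsilon$.*

## 8. Conclusions and related work

Most work on sample compression asks how small the compression set can be (Moran & Yehudayoff, 2016; Cai et al., 2026). For batch learning, that size controls the sample complexity. For iterative compression, even an acyclic scheme of optimal size for halfspaces can require doubly exponentially many examples. For schemes of LP type this is also the worst that can happen.

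### 8.1. Sources of the techniques

Delaying a pivot by requiring several variables that other pivots keep expelling is an idea of Friedmann et al. (2011). Matoušek and Szabó (2006) use the repeated restarting of a subproblem on abstract cubes. Our witness polynomials come from the classical neighborliness of the moment curve. The hierarchy of clocks resembles the doubly exponential counters of Lipton (1976), and its repair of failures is in the spirit of Gács (1986). The new ingredients are a counter with polynomially many steps in constant dimension, and a repair mechanism that lets this amplification be repeated.

In the upper bound, the consequence of (2) is the observation behind the algorithms of Clarkson (1995). Milatz (2017) uses it for Random-Edge with two equations. The second-moment argument in the appendix is of the kind used by Mossel, Niles-Weed, Sun, and Zadik (2022).

### 8.2. Open questions

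We do not know whether a discard rule that is not given by a convex objective can learn halfspaces from polynomially many examples while saving only $d$ of them. The same question is open for arbitrary maximum classes.

For constant $\epsilon$, Theorem 2(a) concerns the hypothesis at a fixed sample size, and our distributions do produce occasional good hypotheses. It is open whether the conclusion of Theorem 2(b) holds for constant $\epsilon$.

## Appendix

The proof of Lemma 9 compares the algorithm with a fresh batch sample.

**LEMMA 10** *Let $x_1,x_2,\dots$ be independent examples. Fix a set $S$, a set $U$ of values, a positive integer $h$, and finite sets of times $I_1,\dots,I_j$. Let $A$ be the event that, for some distinct $t_i\in I_i$, the set $B=S\cup\{x_{t_1},\dots,x_{t_j}\}$ is a state with $e(B)\le1/h$ and $\mathrm{val}(B)\in U$. If $R$ consists of $jh$ fresh examples, then*

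$$\Pr(A)\le\Pr(\mathrm{val}(S\cup R)\in U)\prod_{i=1}^j8\,(1+|I_i|/h).$$

**Proof:** On $A$, select the first suitable tuple. By a union bound, its distribution on $A$ has a density $f$ with respect to $D^j$, of integral $\Pr(A)$. For the same reason, its marginal density $f_J$ on any set $J$ of coordinates is at most $\prod_{i\in J}|I_i|$.

Arrange $R$ in $j$ rows of length $h$. Let $Y$ be the average of $f$ over all choices of one example from each row. Classifying pairs of choices by the rows in which they use the same position gives

$$EY^2\le\sum_Jh^{-|J|}Ef_J^2\le\Pr(A)\prod_i(1+|I_i|/h).$$

Given a suitable choice, none of the other examples violates its state with probability at least $(1-1/h)^{j(h-1)}\ge\exp(-j)$. By (2),

$$E\big[Y\cdot1\{\mathrm{val}(S\cup R)\in U\}\big]\ge\exp(-j)\Pr(A).$$

The Cauchy–Schwarz inequality completes the proof. ■

### Proof of Lemma 9

**Proof:** We use induction on $k$. For $k=0$ the first violator removes a member of $S$, so $E\,\tau\le n$.

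Let $k\ge1$, and put $K=K_{k-1}$ and $\ell=8\log K$. By the induction hypothesis and Markov's inequality, for $i<k$, for $|S'|\ge d-i$, and for $m$ a power of two,

$$\Pr(\tau(S',1/m)>\ell K_im)\le2^{-\ell}=K^{-8}.\tag{4}$$

It suffices to prove that $\tau=\tau(S,1/n)$ has expectation at most $4K^{13}n$ when $e(B_0)\le2/n$. Summing over powers of two then gives $8K^{13}n\le K_kn/2$ from any state. Let $V$ be the set of violators of this initial state.

Divide time into windows of length $W=K^3n$. Condition on the history before a window, with $\tau$ not yet reached, and number the times of the window $0,\dots,W$. Let $v$ be the value at its beginning.

A *scale* is a power of two $m$ with $\max(1,n/K^2)<m\le n$. There are at most $2\log K$ scales, and $\sum_mW/m\le K^5$.

*Exceptional events.* We exclude three events in which $\tau$ is not reached during the window.

1. For some scale $m$, some multiple $t<W$ of $m$, and some nonempty $F\subseteq B_t-S$, the set $S\cup F$ stays saved and $e>1/m$ throughout $[t,\ t+\ell K_{k-|F|}m]$. By (4), this has probability at most $2^kK^{-3}$.
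2. The state does not change in the first $K^2n$ steps. This has probability at most $\exp(-K^2)$.
3. We have $e>K^2/n$ throughout $[W-n/16,W]$.

The third event requires $n>K^2$, and by (2) it implies that $B_W$ contains a member of $V$. A member of $V$ is drawn in the last $n/16$ steps with probability at most $1/8$. Otherwise $S$ and one of at most $k$ further examples stay saved throughout those steps. Since $n/16\ge\ell K\cdot n/K^2$, inequality (4) bounds the probability of this case by $kK^{-8}$.

The three events together have probability at most $1/4$.

*Finding a state made of recent examples.* Suppose that $\tau$ is not reached and no exceptional event occurs. The scale of a time $t$ is the power of two $m$ with $1/m<e(B_t)\le2/m$.

Begin at a time $t\ge W-n$ with $e(B_t)\le K^2/n$. If one of the preceding $K^2n$ times has a larger scale, move there, and repeat. After at most $2\log K$ moves we reach a time $t^*\ge K^2n$, of some scale $m$, such that $e>1/m$ throughout $[t^*-K^2n,t^*]$.

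The second event did not occur, so $\mathrm{val}(B_{t^*})>v\ge\mathrm{val}(S)$. Hence $j=|B_{t^*}-S|$ lies between 1 and $k$. The first event did not occur, so the $i$th oldest member of $B_{t^*}-S$ entered within the last $2\ell K_{k-i}m$ steps.

Call $(m,j,\lceil t^*/m\rceil)$ the *type* of the outcome. There are at most $kK^5$ types. For each type, the $i$th entry time lies in a fixed set $I_i$ of at most $3\ell K_{k-i}m$ times in the window.

*Progress.* Let $X_{m,j}=\mathrm{val}(S\cup R)$, where $R$ consists of $jm/2$ fresh examples. Put $\Phi_{m,j}(v')=\Pr(X_{m,j}\le v')$, and

$$U_{m,j}=\{v'>v:\ \Phi_{m,j}(v')-\Phi_{m,j}(v)<K^{-9}\}.$$

For independent copies $X,X'$ of $X_{m,j}$,

$$\Pr(X\in U_{m,j})^2\le2\Pr(X\in U_{m,j},\ v<X'\le X)\le2K^{-9}\Pr(X\in U_{m,j}).$$

So $\Pr(X\in U_{m,j})\le2K^{-9}$.

Apply Lemma 10 to each type, with $h=m/2$. The product in that lemma is at most $(64\ell)^kK_0\cdots K_{k-1}\le K^3$. The probability that $t^*$ is defined and $\mathrm{val}(B_{t^*})\in U_{m,j}$ is therefore at most

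$$kK^5\cdot K^3\cdot2K^{-9}\le1/4 .$$

Thus in each window, with conditional probability at least $1/2$, either $\tau$ is reached or the sum $\sum_{m,j}\Phi_{m,j}(\mathrm{val}(B_t))$ increases by at least $K^{-9}$. This sum never decreases, and it is at most $2k\log K\le K$. The expected number of windows is at most $2(K^{10}+1)$, and so $E\,\tau\le4K^{13}n$. ■
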